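# Size and Shape of Large Planar Flocks with Logarithmic Attraction and Inverse-Square Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider $N$ point masses in the plane under the flocking law of Shi, Wang and Chu. All pairs interact through the potential $a\ln r^2+b/r^2$, and velocities are aligned along a fixed, weakly connected, weight balanced digraph. We determine the final formation for large $N$. For almost every initial state its diameter is $(j_0+o(1))\sqrt{(b/a)\ln N}$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. After rescaling, the agents fill a disc with density proportional to $J_0(2|y|)$. The total potential need not reach its global minimum, but the excess per pair tends to zero. These limits hold uniformly over all equilibria with positive semi-definite Hessian, with no assumption on their energy.

**Keywords**— Flocking, multi-agent systems, artificial potentials, stable formations, Riesz energy, compensated integrability.

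## 1 Introduction

A flock of birds or a school of fish keeps a definite size and shape without any container. Groups of robots can be made to do the same by combining attraction, repulsion and velocity matching, as proposed by Reynolds [1]. Tanner *et al.* [2] proved that such a combination produces flocking of double integrators. Shi, Wang and Chu [3] extended the result to unequal masses and weight balanced directed velocity graphs. In [3] every agent senses the positions of all the others. The example potential, which is also used in the planar simulations, is $V(r)=a\ln r^2+b/r^2$.

The final formation is described in [3] as tight and as minimizing the potentials. The stability proof, however, yields only a critical point of the total potential. It is natural to ask how tight the formation is, what it looks like, and how far it can be from a minimizer.

The dependence of swarm size on $N$ was studied numerically for Morse potentials by D'Orsogna *et al.* [4]. Cañizo and Patacchini [5] proved diameter bounds and continuum limits for global minimizers when the repulsion is less singular than the Newtonian one. Continuum minimizers for locally integrable potentials are studied in [6], [7]. These results do not cover $r^{-2}$, which is not locally integrable in the plane. For nonintegrable repulsion, Hardin and Saff [8] and Hardin, Saff and Vlasiuk [9] found the limit distribution of points on a prescribed compact set, in [9] with a prescribed external field. They assume that the energy is asymptotically minimal. A flock has no prescribed confinement, and it can stop at a local minimum whose energy is not known in advance.

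In this paper we answer the three questions in the plane, for all equilibria with positive semi-definite Hessian. As $N\to\infty$, these formations have diameter $(j_0+o(1))\sqrt{(b/a)\ln N}$, a common Bessel density profile, and the minimal potential per pair up to $o(1)$. To our knowledge the diameter law is new even for global minimizers. The condition on the Hessian cannot be dropped, and it holds at the limit of almost every trajectory.

The profile itself is classical. It describes a self-gravitating gas cylinder whose pressure is proportional to the square of its density [10], and steady states of such continuum models are classified in [11]. Our task is to derive that pressure law from the stability of a finite formation, and to confine every single agent. The main observation is that stability bounds the determinant of the repulsive stress from below, while an inequality of Serre [12] bounds its integral from above.

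Section 2 formulates the problem, and Section 3 contains the results and proofs. Two examples are given in Section 4 and conclusions in Section 5. The Appendix states the tools that we quote.

## 2 Problem Formulation

Agent $i\in\{1,\dots,N\}$ has mass $m_i>0$, position $x^i\in\mathbb R^2$ and velocity $v^i$. The closed-loop system of [3] is
$$\dot x^i=v^i,\qquad m_i\dot v^i=-\sum_j w_{ij}(v^i-v^j)-\nabla_{x^i}\Phi(x)-\gamma_iv^i, \tag{1}$$
with constant weights $w_{ij}\ge0$. The damping gains $\gamma_i$ are either all zero (the ideal case) or all positive (the nonideal case). With $x^{ij}=x^i-x^j$ and $r_{ij}=|x^{ij}|$, the total potential is
$$\Phi(x)=\sum_{i<j}\Big(a\ln r_{ij}^2+\frac b{r_{ij}^2}\Big),\qquad a,b>0. \tag{2}$$
Initial positions are distinct, and $a,b$ do not depend on $N$.

We will describe the final formation by the length and the probability density
$$R=\sqrt{\frac ba\ln N},\qquad \rho^*(y)=\begin{cases}\dfrac{2J_0(2|y|)}{\pi j_0J_1(j_0)},&|y|\le j_0/2,\\[2mm] 0,&|y|>j_0/2.\end{cases} \tag{3}$$

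## 3 Main Results

**Assumption 1**: The digraph with weights $w_{ij}$ is weakly connected, and $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$.

**Definition 1**: (Stable formation) A configuration $x$ of distinct points in the plane is an *equilibrium* if $\nabla\Phi(x)=0$. It is a *stable formation* if, in addition, $\nabla^2\Phi(x)$ is positive semi-definite.

Every local minimizer of $\Phi$ is a stable formation.

### 3.1 Stability Analysis

We first reduce the problem to a static one. The arguments are standard, and the convergence proof follows Haraux and Jendoubi [13].

**Proposition 1**: Under Assumption 1, along every solution of (1) the positions relative to the center of mass converge to an equilibrium. For Lebesgue almost every initial state, this equilibrium is a stable formation.

**Proof**: Let $L$ be the Laplacian of the digraph, $M=\mathrm{diag}(m_i)\otimes I_2$ and $D=(L+\mathrm{diag}(\gamma_i))\otimes I_2$. In the ideal case the center of mass moves uniformly, so we may subtract it and work in $X=\{x:\sum m_ix^i=0\}$. In the nonideal case let $X=\mathbb R^{2N}$. Weight balance gives $v^T(L\otimes I_2)v=\frac12\sum_{i,j}w_{ij}|v^i-v^j|^2$. Hence $v^TDv\ge c|v|^2$ on $X$. In this proof, constants may depend on the system and the solution.

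The energy $\mathcal H=\frac12v^TMv+\Phi$ does not increase. Thus velocities are bounded, and the distances stay in a compact subset of $(0,\infty)$. Put $Z=|v|+|\nabla\Phi|$ and $\mathcal H_\epsilon=\mathcal H+\epsilon v^TM\nabla\Phi$. For small $\epsilon>0$, differentiation gives $\dot{\mathcal H}_\epsilon\le-cZ^2$. Since $Z$ is uniformly continuous, $Z\to0$, and $\mathcal H_\epsilon$ and $\Phi$ have a common limit $\Phi_\infty$.

By (A2) of the Appendix, $(\mathcal H_\epsilon-\Phi_\infty)^{1-\theta}\le CZ$ for large $t$. Therefore $-\frac d{dt}(\mathcal H_\epsilon-\Phi_\infty)^\theta\ge cZ$, unless the solution is already at rest. So $Z$ is integrable and $x(t)$ converges to an equilibrium.

Now suppose that the Hessian $H$ at an equilibrium has a negative direction. By translation invariance, there is one in $X$. The linearization $M\ddot u+D\dot u+Hu=0$ then has a solution in $X$ whose nonincreasing energy $\frac12\dot u^TM\dot u+\frac12u^THu$ is negative.

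There is no nonzero imaginary eigenvalue, since an eigenvector $z$ would satisfy $\mathrm{Re}\,z^*Dz=0$. There is also no polynomial solution $\sum_{k\le d}u_kt^k$ of degree $d\ge1$, since $Hu_d=0$ and $dDu_d+Hu_{d-1}=0$ imply $u_d^TDu_d=0$. If no eigenvalue had positive real part, every solution would therefore come to rest in $\ker H$, and its energy would tend to zero. This is a contradiction.

Cover all such rest points by countably many neighborhoods as in (A3). A solution converging to one of them lies, at some integer time, in one of countably many null sets. The corresponding initial states form a null set. $\square$

### 3.2 Short-Range Estimates

By scaling we take $a=b=1$ in all remaining proofs, so that $R^2=\ln N$. We assume that $N$ is large, and $c,C$ denote positive absolute constants. A sum without indices runs over unordered pairs, and we write $r=r_{ij}$ and $e=x^{ij}/r_{ij}$. A subscript $I$ restricts a sum to pairs within the set $I$.

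For a vector field $u$ on the plane, put $q=q_{ij}=(u(x^i)-u(x^j))\cdot x^{ij}/r_{ij}^2$. At an equilibrium the first variation of $\Phi$ vanishes, that is,
$$\sum r^{-2}q=\sum q. \tag{4}$$
The choice $u(x)=x$ gives
$$\sum r^{-2}=\binom N2. \tag{5}$$
If all $q_{ij}$ are nonnegative, (4) also gives
$$\sum_{r\ge2}q\le\frac43\sum_{r\le1}r^{-2}q. \tag{6}$$

Next displace agent $i$ by $t\chi_i\xi$, where $\xi$ is a unit vector. The coefficient of $t^2$ in $\Phi$ is $\sum(\chi_i-\chi_j)^2r^{-4}[(4-2r^2)(e\cdot\xi)^2-(1-r^2)]$. Hence a stable formation satisfies
$$\sum|\chi_i-\chi_j|^2r^{-4}(1-r^2)\le4\sum|\chi_i-\chi_j|^2r^{-4}(e\cdot\xi)^2. \tag{7}$$
By adding over components, (7) also holds for vector-valued $\chi_i$.

Let $\sigma_{ij}$ be the uniform probability measure on the segment $[x^i,x^j]$. The repulsive stress, in the form of Irving and Kirkwood [14], is the positive semi-definite matrix-valued measure $T=\sum r^{-2}ee^T\sigma_{ij}$. Since $\int\nabla u:dT=\sum r^{-2}q$, equation (4) says that
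$$\operatorname{div}T=-\sum_i\Big(\sum_{j\ne i}\frac{x^{ij}}{r_{ij}^2}\Big)\delta_{x^i}. \tag{8}$$

For a set $I$ of agents, let $E(I)=\sum_Ir^{-2}$, and let $\nu_I(s)$ be the number of pairs in $I$ with $r\le s$.

**Lemma 1**: If $|I|\le k$ and $E(I)\le E$, then for all $s>0$,
$$\nu_I(s)\le\frac{Cs^2E}{\ln(2+s^2E/k)}. \tag{9}$$
In particular:

i) any set $I$ of $n\ge2$ agents in a disc of radius $s$ has $E(I)\ge cs^{-2}n^2\ln n$;

ii) if $|I|\le k$ and $E(I)\le AkN$ with $A\ge1$, then $\sum_{I,\,r\le s}r^{-1}\le CAkNs/R^2$ for $s\ge1$.

**Proof**: For $t\le s$, divide the plane into squares of side $t/2$. Let $n_Q$ count the agents of $I$ in the square $Q$. Then $\sum_Qn_Q^2\le k+2\nu_I(t)$. Each square is within distance $s$ of at most $C(s/t)^2$ squares, so
$$s^{-2}\nu_I(s)\le Ct^{-2}(k+\nu_I(t)).$$
Put $t_0=\sqrt{k/E}$. If $s\ge2t_0$, integrate against $dt/t$ over $[t_0,s]$ and use $\int_0^\infty\nu_I(t)t^{-3}dt=E(I)/2$. This gives (9). If $s<2t_0$, use $\nu_I(s)\le s^2E$.

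For i), (9) at distance $2s$ gives $n\le Cz/\ln(2+z)$ with $z=4s^2E(I)/n$. Hence $z\ge cn\ln n$.

For ii), pairs with $r\le N^{-1/4}$ contribute at most $N^{-1/4}AkN$. For $t\ge N^{-1/4}$, (9) gives $\nu_I(t)/t\le CAkNt/R^2$. Sum this over $t=s,s/2,s/4,\dots$ in that range. $\square$

By (5) and part ii), every equilibrium satisfies
$$\sum_{r\le s}r^{-1}\le\frac{CN^2s}{R^2}\quad(s\ge1),\qquad\sum r^{-1}\le\frac{CN^2}R. \tag{10}$$

Stability enters the rest of the paper only through the following lemma.

**Lemma 2**: Let $x$ be a stable formation. Let $\varphi:\mathbb R^2\to[0,1]$ be smooth and nonzero at no more than $k$ agents. Let $I$ be a set of agents such that $\varphi=1$ within distance $1$ of each of them. Put
$$F=\sum_i\varphi(x^i)\sum_{j\ne i}r_{ij}^{-1}+\int|\nabla\varphi|\,d(\operatorname{tr}T).$$
Then, for $0<\epsilon\le1/4$,
$$\sum_{I,\,r\le\epsilon}r^{-2}\le C\min\{(RkF)^{2/3},\ \epsilon^4F^2\}+C\epsilon^2kN.$$

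**Proof**: We may assume that $I$ is nonempty. Fix a smooth map $\chi:\mathbb R^2\to\mathbb R^2$, supported in the disc $B(0,2)$, with $\chi(z)=z$ on $B(0,1)$. For $s\le1/4$ define
$$\zeta_s(z)=s^{-2}|(\nabla\chi)(z/s)|^2,\qquad S=\zeta_s*(\varphi T),$$
using the Frobenius norm. By (8), $\|\operatorname{div}S\|_1\le CF$. Serre's inequality (A1) gives $\int\det S\le CF^2$.

Let $n(y)$ count the agents of $I$ in $B(y,s)$. Let $\tilde n(y)$ count the agents in $B(y,2s)$ at which $\varphi\ne0$. Both functions have integral at most $Cs^2k$.

Fix $y$ with $n(y)\ge2$, so that $\varphi=1$ on $B(y,2s)$. Apply (7) with $\chi_i=\chi((y-x^i)/s)$. On the left side there are three kinds of pairs:

- Pairs in $B(y,s)$ have $|\chi_i-\chi_j|=r/s$ and $r\le1/2$. By Lemma 1 i), they contribute at least $cs^{-4}n^2\ln n$.
- Other pairs with $r\le1$ contribute nonnegative terms.
- Pairs with $r>1$ contribute at least $-CN\tilde n$ in total.

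On the right side, the Cauchy–Schwarz inequality along the segment gives $|\chi_i-\chi_j|^2\le r^2(\zeta_s*\sigma_{ij})(y)$. So the right side is at most $4\xi^TS(y)\xi$. Taking $\xi$ to be an eigenvector for the smaller eigenvalue of $S(y)$, we obtain
$$s^{-4}n^2\ln n\le C\big(\sqrt{\det S}+N\tilde n\big)\qquad\text{wherever }n\ge2. \tag{11}$$

Let $G$ be the set where $n\ge2$ and $\sqrt{\det S}\ge N\tilde n$. Then $\int_Gn^4\ln^2n\le Cs^8F^2$. On the rest of $\{n\ge2\}$ we have $n^2\le Cs^4N\tilde n$. A pair with $r\le s$ lies in $B(y,s)$ for a set of $y$ of area at least $cs^2$. Therefore
$$s^{-2}\nu_I(s)\le C\beta(s)+Cs^2kN,\qquad\text{where }\beta(s)=s^{-4}\int_Gn^2.$$

Define $h$ by $h^6=k/F^2$, and put $z=s/h$. The bound on $G$ becomes $\int_Gn^4\ln^2n\le Cks^2z^6$. It yields three estimates:
$$\beta(s)\le Cs^4F^2=\frac{Ck}{h^2}z^4,\qquad\beta(s)\le\frac{Ck}{h^2}(\ln z)^{-2/3}\ \ (z\ge2),\qquad\beta(s)\le\frac{Ck}{h^2}\frac N{z^2}.$$
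The first uses $n^2\le Cn^4\ln^2n$. The third uses only $n\le N$ and $\int n\le Cs^2k$. For the second, split the integral at $n_0=z^2(\ln z)^{-2/3}\ge z$:
$$\int_Gn^2\le Cks^2\Big(n_0+\frac{z^6}{n_0^2\ln^2n_0}\Big)\le Cks^2z^2(\ln z)^{-2/3}.$$

Finally, $\sum_{I,\,r\le\epsilon}r^{-2}$ is at most four times the sum of $s^{-2}\nu_I(s)$ over $s=\epsilon,\epsilon/2,\dots$. The first estimate alone bounds the sum of the $\beta(s)$ by $C\epsilon^4F^2$. Using the three estimates on $z\le2$, $2<z\le\sqrt N$ and $z>\sqrt N$, respectively, bounds it by $Ckh^{-2}(\ln N)^{1/3}=C(RkF)^{2/3}$. $\square$

### 3.3 Cohesion

We first confine most of the agents, and then all of them.

**Lemma 3**: For every $\delta>0$ there are $\Lambda\ge1$ and $N_0$ such that, in any stable formation with $N\ge N_0$, at most $\delta N^2$ pairs have $r>\Lambda R$.

**Proof**: Fix $\tau\in(0,1/4)$ and let $N$ be large depending on $\tau$. Call an agent *crowded* if at least $\tau^2N$ agents lie within distance $R/\tau$ of it. Choose a maximal family of crowded agents with mutual distances greater than $2R/\tau$. It has at most $\tau^{-2}$ members. Let $U_l$ be the union of the closed discs of radius $lR/\tau$ around them. All crowded agents lie in $U_2$.

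Choose $\varphi$ equal to $0$ on $U_2$ and to $1$ outside $U_3$, with $|\nabla\varphi|\le C\tau/R$. Split the first term of $F$ into the ranges $r\le\tau R$, $\tau R<r\le R/\tau$ and $r>R/\tau$. Each contributes at most $C\tau N^2/R$: the first by (10), the second because the agents with $\varphi\ne0$ are not crowded, and the third trivially. By (5), the second term of $F$ has the same bound.

Let $I$ be the set of agents outside $U_4$. Use Lemma 2 with $\epsilon=\tau$ and $k=N$, and use (10) for the pairs with $\tau<r\le1$. This gives
$$\sum_{I,\,r\le1}r^{-2}\le C\tau^{2/3}N^2+\frac{CN^2}{\tau R^2}\le C\tau^{2/3}N^2.$$

The projection of $U_5$ on either coordinate axis has length at most $10R/\tau^3$. Take $u(x)=(u_1(x_1),u_2(x_2))$, where $u_l'=0$ on the $l$th projection and $u_l'=1$ elsewhere. Then $0\le q\le1$, and $q\ge1/2$ whenever $r\ge40R/\tau^3$.

If $r\le1$ and one of the two agents is not in $I$, their segment lies in $U_5$, so $q=0$. By (6), at most $C\tau^{2/3}N^2$ pairs have $r\ge40R/\tau^3$. Choose $\tau$ with $C\tau^{2/3}\le\delta$. $\square$

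**Lemma 4**: For every $\theta\in(0,1)$ there are $\delta>0$ and $N_0$ with the following property. Suppose that a stable formation with $N\ge N_0$ has at most $\delta N$ agents outside a closed disc of radius $\varrho\ge R$. Then it has no agent outside the concentric closed disc of radius $(1+\theta)\varrho$.

**Proof**: We use an iteration of De Giorgi type. Center the disc at the origin, and let $\kappa(t)$ be the fraction of agents with $|x^i|>t\varrho$. Let $1\le t\le2$ and $2/R\le h\le1$. Suppose that $0<\kappa(t)\le1/2$, and write $\kappa=\kappa(t)$ and $k=\kappa N$.

The field $u_t(x)=(|x|-t\varrho)_+\,x/|x|$ vanishes for $|x|\le t\varrho$. Elsewhere its derivative is symmetric, with eigenvalues $1$ and $1-t\varrho/|x|$. For this field,
$$ch\,\sigma_{ij}\{|x|\ge(t+h)\varrho\}\le q_{ij}\le1, \tag{12}$$
and at most $kN$ of the $q_{ij}$ are nonzero. Hence (4) gives
$$(\operatorname{tr}T)\{|x|\ge(t+h)\varrho\}\le CkN/h. \tag{13}$$
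Let $I'$ be the set of agents beyond radius $(t+2h)\varrho$. Using (13) for pairs with $r\le1$, and $r^{-2}\le1$ for the others, we get $E(I')\le CkN/h$.

Choose $\varphi$ equal to $0$ within radius $(t+3h)\varrho$ and to $1$ beyond radius $(t+4h)\varrho$, with $|\nabla\varphi|\le C/(h\varrho)$. In the first term of $F$, pairs with $r\le hR$ lie in $I'$ and contribute at most $CkN/R$, by Lemma 1 ii). The other pairs contribute at most $kN/(hR)$. With (13), this gives $F\le CkN/(h^2R)$.

Let $I$ be the set of agents beyond radius $(t+5h)\varrho$. Lemma 2 with $\epsilon=\kappa^{1/4}/4$ yields
$$E(I)\le C(k^2N/h^2)^{2/3}+C\epsilon^2kN+k^2\epsilon^{-2}\le Ch^{-4/3}\kappa^{4/3}N^2.$$

Now apply (6) to the field $u_{t+6h}$. Every pair with $r\le1$ and $q\ne0$ lies in $I$, so the right side is at most $\frac43E(I)$. Consider a pair with $|x^i|>(t+8h)\varrho$ and $|x^j|\le t\varrho$. It has $r\ge2$, and a fraction at least $ch$ of its segment lies beyond radius $(t+7h)\varrho$. So $q_{ij}\ge ch^2$, by (12) with $t+6h$ in place of $t$. There are at least $\kappa(t+8h)N^2/2$ such pairs. Therefore
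$$\kappa(t+8h)\le Ch^{-4}\kappa(t)^{4/3}. \tag{14}$$
This also holds when $\kappa(t)=0$.

Put $h_l=\theta/(16l^2)$, $t_1=1$ and $t_{l+1}=t_l+8h_l$, so that $t_l<1+\theta$. Put $\delta_l=\delta^{(5/4)^{l-1}}$, and choose $\delta\le1/2$ so small that $Ch_l^{-4}\delta_l^{1/12}\le1$ for all $l$. By (14) and induction, $\kappa(t_l)\le\delta_l$ as long as $h_l\ge2/R$.

We have $\delta_l<1/N$ for some $l=O(\ln\ln N)$. For large $N$ the condition $h_l\ge2/R$ still holds at this index. Then $\kappa(t_l)=0$. $\square$

**Proposition 2**: For large $N$, every stable formation has diameter at most $CR$.

**Proof**: Take $\delta$ from Lemma 4 with $\theta=1/2$, and apply Lemma 3 with $\delta/2$. Some agent has at most $\delta N$ others farther than $\Lambda R$ from it. Apply Lemma 4 to the disc of radius $\Lambda R$ around this agent. $\square$

### 3.4 Pressure Law

Put $y^i=x^i/R$ and $\mu_N=\frac1N\sum_i\delta_{y^i}$. We show that in these variables the repulsive stress becomes the isotropic pressure $\frac\pi2\rho^2$, where $\rho$ is the limit density.

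**Lemma 5**: Consider stable formations with $N\to\infty$ whose points $y^i$ lie in a fixed disc. Along a subsequence, $\mu_N$ converges weakly to a probability density $\rho\in L^4$ such that, for every smooth vector field $u$,
$$\frac\pi2\int\rho^2\operatorname{div}u=\iint\frac{(u(y)-u(z))\cdot(y-z)}{|y-z|^2}\,\rho(y)\rho(z)\,dy\,dz. \tag{15}$$

**Proof**: For a weight $W$ and a measure $\mu$, define
$$\Theta[W,\mu]=\iint_{y\ne z}W(|y-z|)\,e_{yz}e_{yz}^T\,\sigma_{yz}\,d\mu(y)\,d\mu(z).$$
Here $e_{yz}$ is the unit direction of the segment $[y,z]$ and $\sigma_{yz}$ is its uniform probability measure. Let $W_0(d)=(Rd)^{-2}$ and $\Theta=\Theta[W_0,\mu_N]$. Equation (4) becomes
$$\int\nabla u:d\Theta=\iint_{y\ne z}\frac{(u(y)-u(z))\cdot(y-z)}{|y-z|^2}\,d\mu_N\,d\mu_N. \tag{16}$$
By (5), $\operatorname{tr}\Theta$ has mass at most $1$. By (10), $\operatorname{div}\Theta$ has bounded total variation.

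It suffices to prove that, along a subsequence, $\mu_N\to\rho\in L^4$ and $\Theta\to\frac\pi2\rho^2I_2$ weakly. Indeed, the kernel in (16) is bounded and is continuous off the diagonal, so we can then pass to the limit.

*Step 1: Smoothing.* Let $\eta$ be a smooth probability density supported in the unit disc, and let $\eta_s=s^{-2}\eta(\cdot/s)$. Put
$$K=R^{1/8},\qquad\ell=\frac{K^2}{R\sqrt N},\qquad f=\mu_N*\eta_{\ell/K},\qquad S=\Theta*\eta_\ell.$$
Pairs with $|y^i-y^j|\le K\ell$ have $r\le K^3/\sqrt N$. By Lemma 2 with $\varphi=1$ and $F\le CN^2/R$, their total weight in $\Theta$ is
$$\frac2{N^2}\sum_{r\le K^3/\sqrt N}r^{-2}\le\frac{CK^{12}}{R^2}+\frac{CK^6}N\to0. \tag{17}$$
Also, (5) and (9) for the whole group give
$$\|f\|_2^2\le\frac{CR^2}{K^2N}\big(N+\nu(2K/\sqrt N)\big)\le CR^2\Big(\frac1{K^2}+\frac1{\ln K}\Big)=o(R^2). \tag{18}$$

Since $d^{-2}=\int_0^\infty\exp(-d/s)s^{-3}ds$, the truncated weight
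$$W_1(d)=R^{-2}\int_\ell^1\exp(-d/s)\,s^{-3}ds$$
satisfies $0\le W_0-W_1\le(1+d/\ell)\exp(-d/\ell)W_0+R^{-2}$. By (17), $\Theta-\Theta[W_1,\mu_N]\to0$ in total variation.

Replacing $\mu_N$ by $f$ averages over displacements of the endpoints of size at most $\ell/K$. Such displacements change $W_1$ by a factor $1+O(1/K)$. For a segment of length at least $\ell$, they change its direction by $O(1/K)$, and they change $\sigma_{yz}*\eta_\ell$ by $O(1/K)$ in $L^1$. Shorter segments are negligible by (17). The new terms with $i=j$ have total weight at most $W_1(0)/N\le K^{-4}$. Thus
$$\|S-\Theta[W_1,f]*\eta_\ell\|_1\to0. \tag{19}$$

*Step 2: Isotropy.* For a unit vector $e$, let $A_{s,e}f(y)=\int_0^\infty f(y+tse)\exp(-t)\,dt$. Parametrize a segment with a marked point $y$ by its direction and the distances from $y$ to its two ends. The exponential weight factors, and $\Theta[W_1,f]$ has the density
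$$R^{-2}\int_\ell^1\frac{ds}s\int_{S^1}ee^T\,A_{s,e}f(y)\,A_{s,-e}f(y)\,de. \tag{20}$$

We compare these averages with dyadic averages, a device familiar from harmonic analysis [15]. Let $s'$ be the power of $2$ in $(s/2,s]$. For $\omega\in[0,1]^2$, let $\Pi_s$ be the orthogonal projection that averages over the squares of the grid $\omega+s'\mathbb Z^2$. The mean of $\Pi_s$ over $\omega$ is the Fourier multiplier
$$\psi(\xi)=\prod_{l=1}^2\Big(\frac{\sin(s'\xi_l/2)}{s'\xi_l/2}\Big)^2.$$
The multiplier of $A_{s,e}$ is $(1-\mathrm is\,e\cdot\xi)^{-1}$. Its real part equals its squared modulus, and their mean over $e$ is $\alpha(\xi)=(1+s^2|\xi|^2)^{-1/2}$.

By Plancherel's theorem, the mean of $\|A_{s,e}f-\Pi_sf\|_2^2$ over $e$ and $\omega$ is the integral of $|\hat f|^2$ against
$$\alpha(1-\psi)+\psi(1-\alpha)\le C\min\{s|\xi|,(s|\xi|)^{-1}\}.$$
The integral of the last expression against $ds/s$ is bounded uniformly in $\xi$. By (18), we can therefore choose $\omega=\omega_N$ so that
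$$R^{-2}\int_\ell^1\frac{ds}s\int_{S^1}\|A_{s,e}f-\Pi_sf\|_2^2\,de\to0. \tag{21}$$
Passing to a subsequence along which $\omega_N$ converges, and translating the formations, we may assume that $\omega_N=0$.

Define
$$P=\pi R^{-2}\int_\ell^1(\Pi_sf)^2\,\frac{ds}s.$$
Since $\int_{S^1}ee^Tde=\pi I_2$, equations (20), (21) and the Cauchy–Schwarz inequality give
$$\|\Theta[W_1,f]-PI_2\|_1\le o(1)\big(1+\|P\|_1^{1/2}\big).$$
The mass of $\Theta[W_1,f]$ is bounded. So $\|P\|_1$ is bounded and the right side tends to zero.

The function $(\Pi_sf)^2$ is constant on squares of side $s'$. Convolution with $\eta_\ell$ thus changes it by at most $C(\ell/s)\|f\|_2^2$ in $L^1$. Hence $\|P*\eta_\ell-P\|_1\le CR^{-2}\|f\|_2^2\to0$. With (19), we obtain
$$\|S-PI_2\|_1\to0. \tag{22}$$

*Step 3: Strong convergence.* We use the argument of Allard's strong constancy lemma, as in [16]. Write $S=pI_2+Z$ with $\operatorname{tr}Z=0$. By (22), $\|Z\|_1\to0$ and $\|p-P\|_1\to0$. All these functions are supported in a fixed disc.

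We have $0\le p\le\sqrt{\det S}+|Z|$, and $\sqrt{\det S}$ is bounded in $L^2$ by (A1). Thus the functions $p$ are uniformly integrable. With $\Gamma=\frac1{2\pi}\ln|\cdot|$,
$$p=\sum_l\partial_l\Gamma*(\operatorname{div}S)_l-\sum_{l,m}\partial_l\partial_m(\Gamma*Z_{lm}).$$
The first term is precompact in $L^1_{\rm loc}$, because $\nabla\Gamma$ is locally integrable and $\operatorname{div}S$ is bounded in $L^1$. The second tends to zero in measure by (A4).

By Vitali's theorem, along a subsequence $p$ and $P$ converge in $L^1$ to a function $p_\infty$. Fatou's lemma, applied to $(p-|Z|)_+^2\le\det S$, gives $p_\infty\in L^2$.

*Step 4: Identification of the pressure.* Pass to a further subsequence along which $\mu_N$ converges weakly. Note that $R^{-2}\ln(1/\ell)\to1/2$.

Let $\bar f$ be the mean of $\Pi_sf$ over $[\ell,1]$ with respect to $ds/s$. It has the same weak limit as $\mu_N$, because $\Pi_s$ moves mass by at most $\sqrt2\,s$. By Jensen's inequality, $P\ge(\frac\pi2+o(1))\bar f^2$. So the weak limit has a density $\rho\in L^2$, and weak lower semicontinuity gives $p_\infty\ge\frac\pi2\rho^2$ almost everywhere. In particular, $\rho\in L^4$.

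For the reverse inequality, fix $\epsilon>0$ and a dyadic square $Q$ of side at most $1$. Let $\rho_Q$ be the mean of $\rho$ on $Q$, and put $\lambda=(1+\epsilon)\rho_Q+\epsilon$. The maximal dyadic subsquares of $Q$ on which the mean of $f$ exceeds $\lambda$ are disjoint. Their total area is at most $\lambda^{-1}\int_Qf$, which is at most $|Q|/(1+\epsilon)$ for large $N$.

On the rest of $Q$ we have $\Pi_sf\le\lambda$ for every $s$ up to the side of $Q$. Larger values of $s$ contribute $o(1)$ to $P$, uniformly, since there $\Pi_sf\le1/|Q|$. Thus $P\le\frac\pi2\lambda^2+o(1)$ on a fraction at least $\epsilon/(1+\epsilon)$ of $Q$. By convergence in measure, $p_\infty\le\frac\pi2\lambda^2$ on at least this fraction of $Q$.

Let $Q$ shrink to a common Lebesgue point of $p_\infty$ and $\rho$, and then let $\epsilon\to0$. We obtain $p_\infty\le\frac\pi2\rho^2$ almost everywhere. Hence $S\to\frac\pi2\rho^2I_2$ in $L^1$, and $\Theta$ has the same weak limit. $\square$

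### 3.5 Final Formation

We solve (15) by the level set argument of Payne and Rayner [17]. Much more general symmetry results are proved in [11].

**Lemma 6**: A compactly supported probability density $\rho\in L^4$ that satisfies (15) is a translate of $\rho^*$, and $\pi\int\rho^2=1$.

**Proof**: The identity $\pi\int\rho^2=1$ is (15) with $u(y)=y$. Put $U=\ln|\cdot|*\rho$, whose gradient is continuous. Equation (15) reads $\frac\pi2\nabla\rho^2=-2\rho\nabla U$. Hence $\rho^2\in W^{1,4}$, and $\rho$ is continuous. On the open set $\Omega=\{\rho>0\}$,
$$\nabla(\pi\rho+2U)=0,\qquad-\Delta\rho=4\rho, \tag{23}$$
so $\rho$ is smooth there.

Let $\mathcal A(t)$ be the area of $\{\rho>t\}$, let $\mathcal P(t)$ be its perimeter, and let $G(t)=\int_{\{\rho>t\}}\rho$. By Sard's theorem, almost every $t>0$ is a regular value. For such $t$,
$$\int_{\{\rho=t\}}|\nabla\rho|=4G(t),\qquad-G'(t)=t\int_{\{\rho=t\}}|\nabla\rho|^{-1}.$$
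The Cauchy–Schwarz and isoperimetric inequalities give $-4GG'\ge t\mathcal P^2\ge4\pi t\mathcal A$. Since $G$ is nonincreasing,
$$2=2G(0)^2\ge\int_0^\infty(-4GG')\,dt\ge4\pi\int_0^\infty t\mathcal A\,dt=2\pi\int\rho^2=2.$$
So the isoperimetric inequality is an equality for almost every $t\in(0,\max\rho)$, and the corresponding sets $\{\rho>t\}$ are discs. Their increasing union $\Omega$ is bounded, and is therefore a disc.

By (23), $\rho$ is a positive Dirichlet eigenfunction of this disc with eigenvalue $4$. Hence the radius is $j_0/2$ and $\rho$ is a translate of $\rho^*$. $\square$

**Theorem 1**: Fix $a,b>0$. For each $N$, take any stable formation of $N$ agents in the plane for the potential (2), translated so that $\sum_ix^i=0$. Let $R$ and $\rho^*$ be as in (3). As $N\to\infty$:

i) the measures $\frac1N\sum_i\delta_{x^i/R}$ converge weakly to $\rho^*(y)\,dy$;

ii) the sets $\{x^1/R,\dots,x^N/R\}$ converge in Hausdorff distance to the closed disc $\{|y|\le j_0/2\}$, and in particular
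$$\max_{i,j}r_{ij}=(j_0+o(1))\sqrt{\frac ba\ln N};$$

iii) the potential per pair satisfies
$$\binom N2^{-1}\Phi(x)=a\ln\frac{j_0^2\,b\ln N}{4a}+o(1).$$

All three limits are uniform over the choice of stable formations.

**Proof**: By Proposition 2, the points $y^i=x^i/R$ lie in a fixed disc. By Lemmas 5 and 6, every subsequence of $\mu_N$ has a further subsequence that converges to a translate of $\rho^*$. The limit has mean zero, so it is $\rho^*$. This proves i).

By i), the fraction of the $y^i$ outside the disc of radius $j_0/2$ tends to zero. Since $j_0/2>1$, Lemma 4 applies with $\varrho=j_0R/2$ and any $\theta$. It gives $\max_i|y^i|\le j_0/2+o(1)$. Conversely, $\rho^*$ is positive inside the disc, so every open set that meets the disc contains some $y^i$ for large $N$. This proves ii).

For $a=b=1$, equation (5) gives
$$\binom N2^{-1}\Phi=1+\ln R^2+\frac N{N-1}\iint_{y\ne z}\ln|y-z|^2\,d\mu_N\,d\mu_N.$$
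By (10), $\iint_{y\ne z}|y-z|^{-1}d\mu_Nd\mu_N$ is bounded. So the logarithm is uniformly integrable, and the double integral tends to $2\int U\rho^*$, where $U=\ln|\cdot|*\rho^*$.

By (23), $\pi\rho^*+2U$ is constant on the disc. On the boundary $\rho^*=0$, and $U=\ln(j_0/2)$ because $\rho^*$ is radial. Hence $2\int U\rho^*=\ln(j_0^2/4)-1$. Restoring $a$ and $b$ gives iii).

The limits are uniform because the sequence of formations was arbitrary. $\square$

**Theorem 2**: Fix $a,b>0$. There is a sequence $\epsilon_N\to0$ with the following property. Consider the planar system (1)–(2), in the ideal or the nonideal case, with any positive masses and any weights satisfying Assumption 1. For almost every initial state, the positions relative to the center of mass converge to a formation $x$ with
$$\Big|\frac{\max_{i,j}r_{ij}}{\sqrt{(b/a)\ln N}}-j_0\Big|\le\epsilon_N,\qquad0\le\Phi(x)-\min\Phi\le\epsilon_NN^2.$$
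After centering as in Theorem 1, these final formations also satisfy parts i) and ii) of that theorem.

**Proof**: By Proposition 1, the limit is a stable formation for almost every initial state. A global minimizer of $\Phi$ exists, since the pair potential tends to infinity at $0$ and at $\infty$, and it is also a stable formation. Apply Theorem 1 to both. $\square$

**Remark 1**: By (5), the harmonic mean of the squared distances equals $b/a$ at every equilibrium. In this averaged sense the group keeps the desired distance $\sqrt{b/a}$ exactly, although its diameter is unbounded in $N$.

**Remark 2**: Theorem 1 gives a design rule. Changing $b/a$ only dilates the stable formations. To obtain a prescribed limiting diameter $d$, one should therefore take $b/a=d^2/(j_0^2\ln N)$, whatever the masses and the balanced, connected velocity graph.

## 4 Examples

In both examples $a=b=1$.

**Example 1**: (Stability is needed) Minimize $\Phi$ over configurations on a line. All forces act along the line, so the minimizer is an equilibrium in the plane. Let $d$ be its diameter. Keeping only consecutive agents in (5) and using convexity, we get $\binom N2\ge(N-1)^3/d^2$. Thus $d\ge(N-1)\sqrt{2/N}$, and Theorem 1 does not extend to all equilibria.

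**Example 2**: (A final formation need not be a global minimizer) Let $N=5$. Put one agent at the origin and the others at $(\pm\varrho,0)$ and $(0,\pm\varrho)$. This is an equilibrium when $\lambda=\varrho^{-2}=20/13$.

By symmetry, the Hessian modulo rigid motions splits into the following modes. The table gives the second-order change of $\Phi$.

| Deformation | Second-order change |
|---|---|
| Dilation by $1+t$ | $20t^2$ |
| Diagonals scaled by $1+t$ and $1-t$ | $(\frac{23}2\lambda-2)t^2$ |
| Diagonals rotated by $t$ and $-t$ | $8(\lambda-1)t^2$ |
| Horizontal shift of $(\pm\varrho,0)$ by $A\varrho$ and of $(0,\pm\varrho)$ by $B\varrho$ | $(114A^2-40AB+6B^2)/13$ |

Vertical shifts give a second copy of the last form. All these forms are positive definite. So the configuration is a nondegenerate local minimizer modulo rigid motions. Under Assumption 1, its congruent copies attract an open set of initial states.

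Its potential is $10+\ln(256\,(13/20)^{10})\approx11.237$. The regular pentagon of circumradius $1/\sqrt2$ has the smaller potential $10+\ln(5^5/2^{10})\approx11.116$.

## 5 Conclusions

We have determined the large-$N$ limit of all stable planar formations for the all-to-all potential $a\ln r^2+b/r^2$. They approach a disc of diameter $j_0\sqrt{(b/a)\ln N}$ with a Bessel density profile. On a weakly connected, weight balanced velocity graph, almost every trajectory converges to a stable formation. Exact minimization of the total potential can fail on an open set of initial states, but the excess per pair vanishes as the group grows. We have not obtained a rate for these limits, and we have not treated other dimensions or incomplete position graphs.

## 6 Appendix: Analytical Preliminaries

**(A1) Serre's inequality** [12, Theorem 2.3]. If $S$ is a smooth, compactly supported field of symmetric positive semi-definite $2\times2$ matrices on $\mathbb R^2$, then
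$$\int\det S\le\frac1{4\pi}\|\operatorname{div}S\|_1^2,$$
where the divergence is taken row by row.

**(A2) Łojasiewicz's inequality** (see [13]). Let $\Phi$ be real analytic near a compact set, and let $\Phi_\infty\in\mathbb R$. There are $\theta\in(0,1/2]$ and $C,\delta>0$ such that $|\Phi-\Phi_\infty|^{1-\theta}\le C|\nabla\Phi|$ at all points of the set where $|\Phi-\Phi_\infty|<\delta$. This form follows from the usual local one by compactness. We apply it to the relative positions.

**(A3) Center-stable manifold theorem** [18]. Suppose that the linearization of a smooth vector field at a rest point has an eigenvalue with positive real part. Then the rest point has a neighborhood such that all points whose forward orbits remain in it lie on a $C^1$ submanifold of positive codimension.

**(A4) Calderón–Zygmund inequality** [19]. Let $\Gamma=\frac1{2\pi}\ln|\cdot|$. For smooth compactly supported $g$ on $\mathbb R^2$ and $t>0$, the set where $|\partial_l\partial_m(\Gamma*g)|>t$ has area at most $C\|g\|_1/t$.
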